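# A SHORT CONVERGENCE PROOF FOR QUASICONVEX DESCENT OVER RIEMANNIAN MANIFOLDS OF NONNEGATIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Souza, Santos and Cruz Neto studied a sufficient descent method with Armijo steps for a continuously differentiable quasiconvex function on a complete Riemannian manifold of nonnegative sectional curvature. We give a short proof that the iterates converge to a stationary point whenever some point has value no larger than that of every iterate. This condition is implicit in the original theorem, is necessary, and holds if a minimizer exists. The only geometric tools are the Hopf–Rinow theorem and the Jacobi equation. No comparison theorem and no theorem on quasi-Fejér sequences is quoted.

**KEYWORDS:** Armijo's rule, Full convergence, Quasiconvex functions, Nonnegative curvature.

## 1 Introduction

Let $f$ be a continuously differentiable quasiconvex function on a complete, connected, finite-dimensional Riemannian manifold $M$. This note concerns the sufficient descent method of Souza, Santos and Cruz Neto (hereafter Souza et al) for the problem

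$$\min_{x\in M} f(x). \tag{1}$$

Their main result, Theorem 4, says that in nonnegative sectional curvature the iterates converge to a stationary point. It tacitly assumes that the sublevel sets determined by the iterates have a common point, as they do when (1) has a solution.

In Euclidean space, full convergence of steepest descent for solvable problems was proved by Burachik et al (1995) for convex functions and by Kiwiel and Murty (1996) for quasiconvex ones. Cruz Neto et al (1998) and Papa Quiroz et al (2008) carried these results to nonnegative curvature, and Bento et al (2010) treated several objectives. Ferreira et al (2019) and Li et al (2019) weakened the curvature assumption. The Riemannian proofs known to us have three components: Toponogov's comparison theorem, a quasi-Fejér argument with a summable series, and a limiting analysis of the steps rejected by Armijo's rule.

Here each component is replaced by something more elementary.

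- In place of Toponogov's theorem we prove a cruder inequality, by minimizing a function of one real variable.
- In place of the quasi-Fejér argument we use one nonincreasing sequence.
- Stationarity follows from the fact that makes the line search finite, applied at the limit point.

These devices have precedents. The overall plan, boundedness followed by convergence to a cluster point, is that of the Euclidean papers above. The variation in Section 2 is the classical one for bounding the Hessian of the squared distance; see Cordero-Erausquin et al (2001). Passing from such a bound to a global one at an extremal point is the idea behind the proofs of Toponogov's theorem in Karcher (1989) and Meyer (1989); see also Hu et al (2022). For convex functions, an inequality like our Lemma 1 appears in Ferreira et al (2019), and a monotone sequence is used in a similar way by Ansari-Önnestam and Malitsky (2025). Testing a fixed step near a cluster point occurs in Bento et al (2010), who follow Fliege and Svaiter (2000), and the underlying principle of locally uniform decrease is in Polak (1971). Our contribution is to reduce these ideas to a short, complete proof. The convergence theorem itself is not new.

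Section 2 proves the geometric inequality. Section 3 states the method and proves the theorem. Section 4 gives two examples on its scope, and Section 5 compares the proof with earlier ones.

## 2 Preliminaries

From now on $M$ has sectional curvature $K\ge 0$, and $d$ is the Riemannian distance. We use two textbook facts; see do Carmo (1992, Chapters 3, 5 and 7).

*Hopf–Rinow theorem.* The exponential map is defined, and smooth, on the whole tangent bundle $TM$. Closed bounded subsets of $M$ are compact, and any two points are joined by a minimal geodesic.

*Jacobi equation.* Let $F(s,r)$ be a smooth map into $M$ such that each curve $s\mapsto F(s,r)$ is a geodesic. Put $J=\partial_rF$, and let $J'$, $J''$ be its covariant derivatives in $s$. Then $J'=\frac{D}{dr}\partial_sF$ and $J''+R(\partial_sF,J)\partial_sF=0$, with do Carmo's sign convention for $R$. In particular,

$$\langle J'',J\rangle=-K(\partial_sF,J)\,\|\partial_sF\wedge J\|^2\le 0, \tag{2}$$

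where the middle term is zero if the two vectors are linearly dependent.

The next inequality is the only place where curvature enters. The law of cosines would give the constant 1 instead of 2, but any constant serves our purpose, and the slack makes the proof short.

**Theorem 1** *Let $x,z\in M$ and $v\in T_xM$. Suppose that $\langle v,w\rangle\ge0$ for every $w\in T_xM$ with $\exp_x w=z$. Then*

$$d^2(\exp_x v,z)\le d^2(x,z)+2\|v\|^2 .$$

**Proof:**
We may assume $v\neq0$. Put $c(t)=\exp_x(tv)$ and

$$h(t)=d^2(c(t),z)-2t^2\|v\|^2 .$$

The claim is that $h(1)\le h(0)$. Since $h$ is continuous, it suffices to show that no $t\in[0,1)$ minimizes $h$ on $[0,1]$.

Fix $t\in[0,1)$ and a minimal geodesic $\sigma:[0,1]\to M$, possibly constant, from $c(t)$ to $z$. Put $u=c'(t)$ and $w=\sigma'(0)$, so that $\|u\|=\|v\|$ and $\|w\|=d(c(t),z)$. Let $V$ be the parallel field along $\sigma$ with $V(0)=u$, and set

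$$F(s,r)=\exp_{\sigma(r)}\big(s(1-r)V(r)\big).$$

At $s=0$ we have $J=\sigma'(r)$ and $J'=-V(r)$. Taylor's formula in $s$ gives, uniformly in $r\in[0,1]$,

$$\|J(s,r)\|^2=\|\sigma'(r)-sV(r)\|^2+s^2\langle J'',J\rangle(0,r)+O(|s|^3).$$

The first term equals $\|w-su\|^2$ because $\sigma'$ and $V$ are parallel. The second is nonpositive by (2). The curve $F(s,\cdot)$ joins $c(t+s)$ to $z$ and has length at most $\max_r\|J(s,r)\|$, so

$$d^2(c(t+s),z)\le\|w-su\|^2+O(|s|^3). \tag{3}$$

Expanding the square and writing $a=2\langle u,w\rangle+4t\|v\|^2$, we get

$$h(t+s)-h(t)\le -as-s^2\|v\|^2+O(|s|^3). \tag{4}$$

There are arbitrarily small $s\ne0$ with $as\ge0$ and $t+s\in[0,1]$. Indeed, for $t>0$ both signs of $s$ are available, and for $t=0$ the hypothesis gives $a\ge0$. For such $s$ small enough, (4) gives $h(t+s)<h(t)$. ■

The function $f$ is *quasiconvex* if $f(\gamma(t))\le\max\{f(\gamma(0)),f(\gamma(1))\}$ for every geodesic $\gamma:[0,1]\to M$ and every $t\in[0,1]$. Write $L_\lambda=\{y\in M:f(y)\le\lambda\}$. The *normal cone* of a closed set $S$ at $x\in S$ is the subdifferential of its indicator function, that is,

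$$N(x,S)=\{\xi\in T_xM:\ \langle\xi,w\rangle\le0\ \text{ whenever }\exp_xw\in S\}.$$

## 3 The sufficient descent method

Fix constants $0<\alpha\le\beta$. At an iterate $x^k$ write $g^k=\operatorname{grad}f(x^k)$. Following Souza et al, let $D_k$ be the set of $v\in T_{x^k}M$ such that

$$\langle g^k,v\rangle\le-\alpha\|g^k\|^2, \tag{5}$$

$$\|v\|\le\beta\|g^k\|, \tag{6}$$

$$-v\in N(x^k,L_{f(x^k)}). \tag{7}$$

Conditions (5) and (6) are the Riemannian form of those of Dussault (2000). When $g^k\ne0$ they force $\alpha\le\beta$, so that assumption is no restriction.

For $t>0$ define the continuous function $A_t:TM\to\mathbb R$ by

$$A_t(x,v)=f(\exp_x(tv))-f(x)-\tau t\langle\operatorname{grad}f(x),v\rangle ,$$

where $\tau$ is the Armijo parameter below.

**Algorithm 1** *(Souza et al)*

**Initialization:** *Choose $x^0\in M$ and $\theta,\tau\in(0,1)$.*

**Main Step:** *Stop if $g^k=0$. Otherwise choose any $v^k\in D_k$ and set*

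$$\theta_k=\max\{\theta^j:\ j\in\mathbb N,\ A_{\theta^j}(x^k,v^k)\le0\},\qquad x^{k+1}=\exp_{x^k}(\theta_kv^k). \tag{8}$$

Souza et al take $\tau<1/2$, which we shall not need.

**Remark 1** *The algorithm is well defined. If $f(\exp_{x^k}w)\le f(x^k)$, quasiconvexity gives $f(\exp_{x^k}(tw))\le f(x^k)$ for $t\in[0,1]$, and hence $\langle g^k,w\rangle\le0$. Thus $-\alpha g^k\in D_k$. Moreover, $A_t(x,v)/t\to(1-\tau)\langle\operatorname{grad}f(x),v\rangle$ as $t\downarrow0$. Therefore*

$$\langle\operatorname{grad}f(x),v\rangle<0\quad\Longrightarrow\quad A_{\theta^j}(x,v)<0\ \text{ for some } j\in\mathbb N, \tag{9}$$

*and so $\theta_k$ exists.*

A finite run ends at a stationary point, so we suppose that the run is infinite. Put $C=2\beta^2/(\alpha\tau)$ and

$$U=\{z\in M: f(z)\le f(x^k)\ \text{for all }k\},\qquad E_k(z)=d^2(x^k,z)+C\,\big(f(x^k)-f(z)\big).$$

**Lemma 1** *The sequence $\{f(x^k)\}$ is strictly decreasing, and $\{E_k(z)\}$ is nonincreasing for each $z\in U$.*

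**Proof:**
By (8) and (5),

$$f(x^k)-f(x^{k+1})\ge\tau\alpha\theta_k\|g^k\|^2>0. \tag{10}$$

Let $z\in U$. By (7), Theorem 1 applies to $x^k$, $z$ and $\theta_kv^k$. Using also (6), $\theta_k\le1$ and (10), we obtain

$$d^2(x^{k+1},z)-d^2(x^k,z)\le2\theta_k^2\|v^k\|^2\le2\beta^2\theta_k\|g^k\|^2\le C\big(f(x^k)-f(x^{k+1})\big).$$

This says that $E_{k+1}(z)\le E_k(z)$. ■

We can now prove Theorem 4 of Souza et al.

**Theorem 2** *Let $M$ be a complete, connected, finite-dimensional Riemannian manifold of nonnegative sectional curvature, and let $f$ be continuously differentiable and quasiconvex. Let $\{x^k\}$ be an infinite sequence generated by Algorithm 1. If $U\neq\emptyset$, in particular if (1) has a solution, then $\{x^k\}$ converges to a stationary point of $f$.*

**Proof:**
Take $z\in U$. By Lemma 1, $d^2(x^k,z)\le E_k(z)\le E_0(z)$, so the iterates stay in a compact ball. By (6) and the continuity of $\operatorname{grad}f$, the pairs $(x^k,v^k)$ stay in a compact subset of $TM$. Let them converge to $(\bar x,\bar v)$ along an infinite set of indices $I$. The decreasing sequence $\{f(x^k)\}$ then converges to $f(\bar x)$, so $\bar x\in U$. Hence $\{E_k(\bar x)\}$ is nonincreasing. It tends to zero along $I$, and therefore $d^2(x^k,\bar x)\le E_k(\bar x)\to0$ along the whole sequence.

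Suppose that $\bar g=\operatorname{grad}f(\bar x)\ne0$. Passing to the limit in (5) gives $\langle\bar g,\bar v\rangle<0$, so by (9) there is $t=\theta^j$ with $A_t(\bar x,\bar v)<0$. By continuity, $A_t(x^k,v^k)<0$ for all large $k\in I$, and for these indices $\theta_k\ge t$ by (8). Letting $k\to\infty$ along $I$ in (10) gives $0\ge\tau\alpha t\|\bar g\|^2$, a contradiction. ■

**Remark 2** *The hypothesis $U\neq\emptyset$ does not weaken the original theorem. Souza et al define $U$ with strict inequalities, which gives the same set by (10). They use $U\ne\emptyset$ when they apply their Theorem 3 in their Proposition 2. The hypothesis is also necessary, because every cluster point of $\{x^k\}$ lies in $U$.*

*If $U=\emptyset$, there is thus no cluster point, and $d(x^k,x^0)\to\infty$. In that case each $z\in M$ satisfies $f(z)>f(x^k)$ for some $k$, so $f(x^k)\downarrow\inf f$ and the infimum is not attained. This is the alternative found by Kiwiel and Murty (1996) in Euclidean space.*

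## 4 Examples

The algorithm is unchanged, so we report no new computations. Two examples mark the scope of Theorem 2.

First take $M=\mathbb R$, $f(x)=e^x$, $\alpha=\beta=1$ and $v^k=-g^k$. The function is convex and bounded below, but it has no stationary point. Thus the condition on $U$ cannot be omitted, nor replaced by $\inf f>-\infty$.

Next consider the rotated gradients used in the experiment of Souza et al. Let $g^k\neq0$ and $v\in D_k$. If $\langle g^k,w\rangle<0$, then $\exp_{x^k}(sw)\in L_{f(x^k)}$ for small $s>0$, so (7) gives $\langle v,w\rangle\ge0$. By continuity the same inequality holds for both $w$ and $-w$ when $w\perp g^k$. Hence $v$ is a multiple of $g^k$, and

$$D_k=\{-\lambda g^k:\ \alpha\le\lambda\le\beta\}.$$

Rotated gradients therefore fall outside both the original theorem and Theorem 2. However, the second paragraph of our proof uses neither (7) nor curvature. It shows that every cluster point is stationary under (5) and (6) alone. Such directions thus give convergence whenever $f$ has compact sublevel sets and a single stationary point, as the function in that experiment does.

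## 5 Final remarks

The whole proof consists of Theorem 1, implication (9), Lemma 1 and the two paragraphs under Theorem 2. Its main saving is geometric. Souza et al and Bento et al (2010) quote Toponogov's theorem as the law of cosines, whereas Theorem 1 is proved from one Taylor expansion. It needs no model triangles, no Rauch or Riccati comparison, and no discussion of conjugate or cut points.

The analytic part is shorter even for a reader who accepts Toponogov's theorem and skips the proof of Theorem 1. No series is summed and no quasi-Fejér theorem is invoked. Stationarity needs neither the mean value theorem and the limit of parallel transports used by Souza et al, nor the two cases and the iterated limit used by Bento et al (2010) and Ferreira et al (2019).

The same proof also covers curvature $K\ge-\kappa$ with $\kappa>0$, without hyperbolic trigonometry. The equality in (2) then gives $\langle J'',J\rangle(0,r)\le\kappa\|v\|^2\|w\|^2$, so (3) becomes

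$$d^2(c(t+s),z)-\|w\|^2\le-2s\langle u,w\rangle+s^2\|v\|^2(1+\kappa\|w\|^2)+O(|s|^3).$$

Replace $d^2$ by $\rho(d^2)$ in $h$ and in $E_k$, where $\rho(q)=\kappa^{-1}\log(1+\kappa q)$. By concavity, $\rho(q)-\rho(\|w\|^2)\le(q-\|w\|^2)/(1+\kappa\|w\|^2)$. Hence (4) holds with

$$a=\frac{2\langle u,w\rangle}{1+\kappa\|w\|^2}+4t\|v\|^2 ,$$

and Theorem 1 holds for $\rho(d^2)$. Since $\rho$ is an increasing homeomorphism of $[0,\infty)$, Section 3 needs no further change. So Theorem 2, still assuming $U\ne\emptyset$, remains true when the sectional curvature is only bounded below. For the gradient direction this extension is known; see Li et al (2019). A related logarithmic estimate, for the hyperbolic cosine of the distance, appears in Bento et al (2026).

## References

**Ansari-Önnestam, A. and Malitsky, Y.** (2025), Adaptive gradient descent on Riemannian manifolds with nonnegative curvature, arXiv:2504.16724.

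**Bento, G. C., Cruz Neto, J. X., Lopes, J. O. and Melo, I. D. L.** (2026), Subgradient methods on manifolds with lower bounded curvature, arXiv:2605.24780.

**Bento, G. C., Ferreira, O. P. and Oliveira, P. R.** (2010), Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds, arXiv:1011.0010.

**Burachik, R., Graña Drummond, L. M., Iusem, A. N. and Svaiter, B. F.** (1995), Full convergence of the steepest descent method with inexact line searches, *Optimization*, 32, 137-146.

**Cordero-Erausquin, D., McCann, R. J. and Schmuckenschläger, M.** (2001), A Riemannian interpolation inequality à la Borell, Brascamp and Lieb, *Invent. Math.*, 146, 219-257.

**Cruz Neto, J. X., Lima, L. L. and Oliveira, P. R.** (1998), Geodesic algorithms in Riemannian geometry, *Balkan J. Geom. Appl.*, 3, 89-100.

**do Carmo, M. P.**, *Riemannian Geometry*, Birkhäuser, Boston, 1992.

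**Dussault, J. P.** (2000), Convergence of implementable descent algorithms for unconstrained optimization, *J. Optim. Theory Appl.*, 104.

**Ferreira, O. P., Louzeiro, M. S. and Prudente, L. F.** (2019), Gradient method for optimization on Riemannian manifolds with lower bounded curvature, *SIAM J. Optim.*, 29, 2517-2541; arXiv:1806.02694.

**Fliege, J. and Svaiter, B. F.** (2000), Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.*, 51, 479-494.

**Hu, S., Su, X. and Wang, Y.** (2022), A proof of Toponogov's theorem in Alexandrov geometry, arXiv:2203.14626.

**Karcher, H.** (1989), Riemannian comparison constructions, in *Global Differential Geometry*, Ed. S. S. Chern, MAA Studies in Mathematics, 27.

**Kiwiel, K. C. and Murty, K.** (1996), Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.*, 89, 221-226.

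**Li, C., Wang, X., Wang, J. and Yao, J.-C.** (2019), Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass, arXiv:1910.02280.

**Meyer, W.**, *Toponogov's Theorem and Applications*, lecture notes, College on Differential Geometry, Trieste, 1989.

**Papa Quiroz, E. A., Quispe, E. M. and Oliveira, P. R.** (2008), Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341, 467-477.

**Polak, E.**, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

**Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X.**, A descent algorithm for quasiconvex optimization over Riemannian manifold, Universidade Federal do Piauí.
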